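# Optimal norms for manifold learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based manifold learning requires a distance between data points. Simulations of flexible molecules suggest that the Earthmover's distance needs far fewer samples than the Euclidean distance. We prove this and determine the size of the gap, for shapes in $\mathbb R^m$ whose atoms move at bounded speed as functions of a latent variable. For every norm, we bound the worst-case sample complexity from above and below in terms of one length scale. It follows that the Earthmover's norm is optimal among all metrics, and that every optimal norm is equivalent to it. Where it needs $n$ samples, the best Euclidean norm needs $n^{1+m/2}$, up to logarithms. For volumes this is $n^{5/2}$, whatever linear filter is applied to the data. The lower bound extends to every algorithm that tolerates a small relative error in the distances. If the Euclidean norm may be chosen after seeing the data and the ground truth, a polynomial gap remains, with sharp exponent $3/2$ for curves. Finally, we construct a single rigid rotor on which all radial filters incur the exponent $5/2$.

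## 1 Introduction

Manifold learning seeks the few latent variables that govern a high-dimensional data set. Laplacian eigenmaps [3] and diffusion maps [7] join nearby data points by edges and use the eigenvectors of the resulting graph Laplacian as coordinates. The distance that defines "nearby" is left to the user.

Kileel, Moscovich, Zelesko and Singer [12] showed that graph Laplacians converge to a differential operator for every norm. They also found that the norm matters greatly at finite sample sizes. On simulated rotations of a molecular rotor, a wavelet version of the Earthmover's distance (EMD) revealed the underlying circle from small samples, while the Euclidean norm needed several hundred. Their earlier paper [22] closes with two questions. When does the EMD provably need fewer samples than the Euclidean distance? Is there a reasonable generative model in which it is the optimal metric?

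A useful answer must go beyond the plain $\ell_2$ distance between voxel arrays. A practitioner can blur the arrays, whiten them, use a negative Sobolev norm, or learn a Mahalanobis metric. Each of these is a Euclidean norm, and any of them might have been as good as the EMD.

We answer both questions. In our model, a shape in $\mathbb R^m$ consists of any number of atoms, which move at bounded speed as a $d$-dimensional latent variable changes. Latent points that are $\varepsilon$ apart give distinguishable shapes. The main result (Theorem 2) bounds, for every norm, the number of samples needed to build a correct neighborhood graph. For $m=3$ our results are as follows, ignoring logarithms.

| Distance | Samples | Reference |
|---|---|---|
| Any metric | at least $\varepsilon^{-d}$ | Corollary 3 |
| EMD, or wavelet EMD | $\varepsilon^{-d}$ | Corollary 3, Section 3.6 |
| Best Euclidean norm in hindsight, $d=1$ | $\varepsilon^{-3/2}$ | Theorem 7 |
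| Best fixed Euclidean norm | $\varepsilon^{-5d/2}$ | Corollary 4 |
| Sliced EMD | at least $\varepsilon^{-3d}$ | Section 3.6 |

Our second contribution shows that the gap is not peculiar to neighborhood graphs. At the optimal sample size, the eigenvectors of the EMD Laplacian recover the latent coordinates (Theorem 5). Below the Euclidean threshold, no algorithm recovers them from Euclidean distances known to within one percent (Theorem 6). For radial filters this already happens for a rigid body turning about an axis (Theorem 12), the type of motion simulated in [12]. All results concern noiseless shapes, and the lower bounds are worst-case statements.

### 1.1 Related work

Xu and Singer [21] study pointwise convergence of graph Laplacians in metric spaces. They give upper bounds on the bias, and note that a theory of why some metrics work better than others is missing. Hamm, Moosmüller, Schmitzer and Thorpe [11] prove consistency results in the 2-Wasserstein space. Donoho and Grimes [8] and Wakin et al. [20] explain why unfiltered $L^2$ distances behave badly on moving sharp features, and use smoothing as a remedy. Our lower bounds show how far that remedy can go. We know of no earlier sample complexity bound for manifold learning that holds against all Euclidean norms.

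Comparisons between the norms themselves are well studied. Vayer and Gribonval [18] limit the Hölder exponent with which a kernel norm can control the EMD; see also [14]. The distortion of the EMD in $L^1$ is treated in [10, 15]. The cancellation behind the number $1+m/2$ is the classical one of stratified Monte Carlo integration [1]. Such comparisons concern isolated pairs of measures. Our task is to build a whole manifold of shapes on which the defect of a norm forces learning to fail.

Several tools are borrowed. Short circuits and their relation to sampling density are discussed in [2, 4]. The logarithm in the sample size is the usual one for connectivity of random geometric graphs [16]. Theorem 5 uses the interpolation method of [5, 9], and Lemma 13 adapts region growing [13].

| Symbol | Description |
|---|---|
| $\mathcal M,\ d,\ \rho$ | Latent manifold, its dimension and its distance |
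| $Q=[0,1]^m$ | Physical domain |
| $\mu_p$ | Shape at the latent point $p$ |
| $\lVert\cdot\rVert_W,\ \lVert\cdot\rVert_{\mathcal B}$ | Earthmover's norm, general norm |
| $\mathfrak F(\varepsilon)$ | Class of motions (Definition 2) |
| $n_{\mathcal B}(\varepsilon)$ | Sample complexity (Definition 3) |
| $\omega_{\mathcal B},\ \gamma_{\mathcal B},\ s_{\mathcal B}$ | Upper modulus, lower modulus, critical scale |

## 2 Background: neighborhood graphs and their Laplacians

Let $\mathcal M=(\mathbb R/\mathbb Z)^d$ be the flat torus, which describes $d$ independent angles. Write $\rho$ for its distance, $B(p,r)$ for its open balls, and $p^{(1)},\dots,p^{(d)}$ for the coordinates of $p$. The torus is needed only for the lower bounds. The proofs of the upper bounds apply to any closed connected Riemannian manifold.

Latent points $p_1,\dots,p_n$ are drawn independently and uniformly from $\mathcal M$. We observe only the data points $\mu_{p_1},\dots,\mu_{p_n}$. Given a norm and a bandwidth $\sigma\ge0$, the graph $G_\sigma$ joins $i\ne j$ when $\|\mu_{p_i}-\mu_{p_j}\|_{\mathcal B}\le\sigma$. Its Laplacian is
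$$(\mathcal Lu)_i=\sum_{j\sim i}(u_j-u_i).$$
Let $P_k$ be the orthogonal projection onto the $k$ eigenvectors whose eigenvalues are closest to zero. We put $\|u\|_n^2=\frac1n\sum_iu_i^2$ and identify a function $f$ on $\mathcal M$ with the vector $(f(p_i))_i$.

The convergence theorem of [12] fixes the manifold and lets $n\to\infty$. Since it holds for every norm, it does not rank them. We ask instead when the graph first reflects the latent geometry.

**Definition 1** (Faithful graph). A graph on the sample is *$\varepsilon$-faithful* if:

- **(F1)** every edge $ij$ has $\rho(p_i,p_j)<\varepsilon$;
- **(F2)** the graph is connected;
- **(F3)** whenever $\rho(p_i,p_j)\le\varepsilon$, some path from $i$ to $j$ has all its latent points in $B(p_i,2\varepsilon)$.

The first condition excludes short circuits, and the other two exclude tears.

**Lemma 1.** *Let $0<s\le\varepsilon\le\frac12$. Suppose that $\|\mu_p-\mu_q\|_{\mathcal B}\le\sigma$ whenever $\rho(p,q)\le s$, and that $\|\mu_p-\mu_q\|_{\mathcal B}>\sigma$ whenever $\rho(p,q)\ge\varepsilon$. If $n\ge C_d\,s^{-d}\log(1/s)$, then $G_\sigma$ is $\varepsilon$-faithful with probability at least $\frac12$.*

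*Proof.* Condition (F1) is immediate. By a union bound over a net, the sample is $s/4$-dense with the stated probability. Divide a shortest geodesic from $p_i$ to $p_j$ into steps of length at most $s/2$, and replace each division point by a nearest sample. The resulting path proves (F2) and (F3). ∎

## 3 Ingredients, main theorem statement, first consequences

### 3.1 Preliminaries on shapes and norms

Fix $m\ge2$ and let $Q=[0,1]^m$. A *shape* is a finitely supported probability measure on $Q$. Differences of shapes lie in the space $\mathcal Z$ of finitely supported signed measures of total mass zero. The Earthmover's norm on $\mathcal Z$ is
$$\|z\|_W=\min\Big\{\sum_j|c_j|\,|x_j-y_j|:\ z=\sum_jc_j(\delta_{x_j}-\delta_{y_j})\Big\}=\max_{\operatorname{Lip}(f)\le1}\int f\,dz.$$
The equality is Kantorovich–Rubinstein duality.

By a *norm* we mean any seminorm $\|\cdot\|_{\mathcal B}$ on $\mathcal Z$ for which
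$$\omega_{\mathcal B}(s):=\sup_{|x-y|\le s}\|\delta_x-\delta_y\|_{\mathcal B}\longrightarrow0\qquad\text{as }s\to0.$$
For example, one may blur the atoms with a continuous profile, sample on a voxel grid, and apply any norm to the array. The supremum is attained, and $\omega_{\mathcal B}$ is nondecreasing, subadditive and continuous. A norm is *Euclidean* if $\|z\|_{\mathcal B}=|Az|$ for a linear map $A$ into a Hilbert space.

### 3.2 The generative model

**Definition 2** (Motions). A *motion* is a family of shapes
$$\mu_p=\sum_kw_k\,\delta_{x_k(p)},\qquad p\in\mathcal M,$$
with fixed weights and 1-Lipschitz trajectories $x_k:\mathcal M\to Q$. It belongs to $\mathfrak F(\varepsilon)$ if
$$\|\mu_p-\mu_q\|_W\ge\kappa\varepsilon\qquad\text{whenever }\rho(p,q)\ge\varepsilon.\tag{1}$$

Condition (1) says that shapes with distant latent points cannot be turned into each other by a much smaller average displacement of the atoms. Here $\kappa$ is any fixed number in $(0,\kappa_0]$, where $\kappa_0=\kappa_0(d,m)<1$ is a small constant.

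Throughout, $c,C>0$ depend only on $d,m,\kappa$, and on the tolerance $\eta$ where one appears. We assume that $\varepsilon$ is small in terms of the same parameters. No constant depends on the norm or on the number of atoms. We write $a\asymp b$ for $cb\le a\le Cb$.

*Remark 1.* The separations in Theorems 6, 7 and 12 do not come from our use of the EMD in (1). For the motions constructed there, (1) is witnessed by a 1-Lipschitz function with $|f|\le\varepsilon$. Blurring with a probability density supported in a ball of radius $\kappa\varepsilon/4$ changes $\int f\,d(\mu_p-\mu_q)$ by at most $\kappa\varepsilon/2$. The two blurred density maps therefore differ by at least $\kappa/2$ in $L^1$. So these shapes are distinguishable in the ordinary sense, at a resolution proportional to $\varepsilon$.

**Definition 3** (Sample complexity). Let $n_{\mathcal B}(\varepsilon)$ be the least $n_0$ such that, for every $n\ge n_0$ and every motion in $\mathfrak F(\varepsilon)$, with probability at least $\frac12$ some bandwidth $\sigma$ makes $G_\sigma$ $\varepsilon$-faithful. If there is no such $n_0$, put $n_{\mathcal B}(\varepsilon)=\infty$.

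Thus the lower bounds allow the bandwidth to be tuned in hindsight.

### 3.3 Critical scale and main theorem statement

**Definition 4** (Critical scale). For $0<t\le1$, let
$$\gamma_{\mathcal B}(t)=\inf\{\|\mu-\nu\|_{\mathcal B}:\ \mu,\nu\text{ shapes},\ \|\mu-\nu\|_W\ge t\},$$
$$s_{\mathcal B}(t)=\min\{s\ge0:\ \omega_{\mathcal B}(s)\ge\gamma_{\mathcal B}(t)\}.$$

The critical scale is the smallest shift of a point mass that the norm rates as highly as some rearrangement of cost at least $t$. Taking $\mu,\nu$ to be point masses gives $s_{\mathcal B}(t)\le t$. For the EMD, $s_W(t)=t$.

**Theorem 2** (Main result: sample complexity of an arbitrary norm). *For every norm,*
$$c\,s_{\mathcal B}(\varepsilon)^{-d}\log\frac1\varepsilon\ \le\ n_{\mathcal B}(\varepsilon)\ \le\ C\,s_{\mathcal B}(\kappa\varepsilon)^{-d}\log\frac1{s_{\mathcal B}(\kappa\varepsilon)}.$$
*A bound is read as $\infty$ when its critical scale is zero.*

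Theorem 2 is proved in Section 4. The lower bound uses only (F1) and (F2).

**Corollary 3** (The EMD is the optimal norm).

1. *$n_W(\varepsilon)\asymp\varepsilon^{-d}\log(1/\varepsilon)$. No metric on shapes has sample complexity of smaller order.*
2. *A norm satisfies $\liminf_{\varepsilon\to0}n_{\mathcal B}(\varepsilon)/n_W(\varepsilon)<\infty$ if and only if it is equivalent to $\|\cdot\|_W$.*

*Proof.* Item 1 follows from Theorem 2 and from Section 4.2, which applies to any graph on the sample.

If $a\|\cdot\|_W\le\|\cdot\|_{\mathcal B}\le b\|\cdot\|_W$ with $a>0$, then $s_{\mathcal B}(t)\ge at/b$. This gives one direction of item 2.

For the other, Theorem 2 yields $\theta>0$ and a sequence $\varepsilon\to0$ along which $\omega_{\mathcal B}(\theta\varepsilon)<\gamma_{\mathcal B}(\varepsilon)$. In particular the norm is nonzero. Fix $0\ne z\in\mathcal Z$. For small $\varepsilon$, the measure $\varepsilon z/\|z\|_W$ is a difference of shapes, so $\gamma_{\mathcal B}(\varepsilon)\le\varepsilon\|z\|_{\mathcal B}/\|z\|_W$. By subadditivity,
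$$\|\delta_x-\delta_y\|_{\mathcal B}\le\Big(\frac{|x-y|}{\theta\varepsilon}+1\Big)\omega_{\mathcal B}(\theta\varepsilon)\le\Big(\frac{|x-y|}{\theta}+\varepsilon\Big)\frac{\|z\|_{\mathcal B}}{\|z\|_W}.$$
Let $\varepsilon\to0$ and sum over an optimal decomposition of any nonzero $z'$. We get $\|z'\|_{\mathcal B}/\|z'\|_W\le\theta^{-1}\|z\|_{\mathcal B}/\|z\|_W$. Since $z,z'$ are arbitrary, the norms are equivalent. ∎

**Corollary 4** (The best Euclidean norm).
$$\inf_{\mathcal B\text{ Euclidean}}n_{\mathcal B}(\varepsilon)\asymp\varepsilon^{-d(1+m/2)}\log(1/\varepsilon).$$

This is proved in Section 3.5.

### 3.4 Eigenvectors, other algorithms and learned norms

At the sample size of Corollary 3, the Laplacian eigenvectors represent every Lipschitz function of the latent variable. The distances need only be approximate.

**Theorem 5** (Laplacian eigenmaps with the EMD). *Take a motion in $\mathfrak F(\varepsilon)$ and $n\ge C\varepsilon^{-d}\log(1/\varepsilon)$. With probability at least $1-\varepsilon$ the following holds. Let $D$ be any symmetric matrix whose entries are within a factor $2$ of $\|\mu_{p_i}-\mu_{p_j}\|_W$, and join $i,j$ when $D_{ij}\le\kappa\varepsilon/4$. Then, for all $1\le k\le n$ and all Lipschitz $f:\mathcal M\to\mathbb R$,*
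$$\|f-P_kf\|_n\le C(k^{-1/d}+\varepsilon)\operatorname{Lip}(f).$$

The proof is in Appendix A. For the converse we set a much easier task. A *procedure* is any measurable, possibly randomized, rule that outputs a subspace $V\subseteq\mathbb R^n$ of dimension at most $n/10$. Let $f_0(p)=\cos2\pi p^{(1)}$, so that $\mathbb E\|f_0\|_n^2=\frac12$. The procedure *fails* if
$$\mathbb E\|f_0-P_Vf_0\|_n^2\ge\tfrac14,$$
where $P_V$ is the orthogonal projection onto $V$. An *$\eta$-accurate report* is a symmetric matrix $D$, depending on the sample, with
$$\big|D_{ij}-\|\mu_{p_i}-\mu_{p_j}\|_{\mathcal B}\big|\le\eta\,\|\mu_{p_i}-\mu_{p_j}\|_{\mathcal B}.$$

**Theorem 6** (Lower bounds for all algorithms).

1. *If $n\le c\varepsilon^{-d}$, then every procedure with full access to the observed shapes fails on some motion in $\mathfrak F(\varepsilon)$.*
2. *Fix $\eta\in(0,1)$ and a Euclidean norm. There is a motion in $\mathfrak F(\varepsilon)$ such that, for each $n\le c\varepsilon^{-d(1+m/2)}$, some $\eta$-accurate report makes every procedure that sees only this report fail.*

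Finally, the norm might be learned. Define $n_{\rm learn}(\varepsilon)$ as in Definition 3, but require only that *some Euclidean norm and some bandwidth* give a faithful graph. Both may depend on the motion, the sample and the latent points. This covers all linear metric learning, supervised or not.

**Theorem 7** (Euclidean norms chosen in hindsight). *With $d'=\min(d,m)$,*
$$c\,\varepsilon^{-d-d'/2}\le n_{\rm learn}(\varepsilon)\le C\varepsilon^{-d(1+d'/2)}\log^C(1/\varepsilon).$$
*For $d=1$, we have $c\,\varepsilon^{-3/2}\le n_{\rm learn}(\varepsilon)\le C\varepsilon^{-3/2}\log^4(1/\varepsilon)$.*

Theorems 6 and 7 are proved in Section 5.

### 3.5 Example: Euclidean norms

Corollary 4 follows from Theorem 2 once we show that the largest Euclidean critical scale is of order $t^{1+m/2}$ for small $t$.

For the upper bound, place $K\asymp t^{-m}$ segments of length $t$ in $Q$, at mutual distance at least $t$. Give a random endpoint of each segment to $\mu$ and the other to $\nu$, with mass $1/K$. The supports are $t$ apart, so $\|\mu-\nu\|_W\ge t$. In a Euclidean norm the cross terms have mean zero, so $\mathbb E\|\mu-\nu\|_{\mathcal B}^2\le\omega_{\mathcal B}(t)^2/K$. With $R=\lfloor\sqrt K\rfloor$, we obtain
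$$\gamma_{\mathcal B}(t)\le\omega_{\mathcal B}(t)/R\le\omega_{\mathcal B}(t/R).$$
Hence $s_{\mathcal B}(t)\le Ct^{1+m/2}$.

For the lower bound, write $\hat z(\zeta)=\int e^{-i\zeta\cdot x}dz(x)$ and take the truncated Sobolev norm
$$\|z\|_{\mathcal B}^2=\int_{|\zeta|\le R}|\hat z(\zeta)|^2\,|\zeta|^{-2}\,d\zeta,\qquad R=C_1/t.\tag{2}$$
Then $\omega_{\mathcal B}(s)\le CsR^{m/2}$. A 1-Lipschitz $f$ on $Q$ with $f(0)=0$ extends to a 1-Lipschitz function supported in a fixed ball. Convolve it at scale $1/R$ with a fixed Schwartz kernel of integral one whose Fourier transform is supported in the unit ball. The result $g$ satisfies $\|f-g\|_\infty\le t/4$ if $C_1$ is large. By Cauchy–Schwarz and Plancherel,
$$\int f\,d(\mu-\nu)\le\frac t2+C\|\nabla g\|_{L^2}\|\mu-\nu\|_{\mathcal B}\le\frac t2+C\|\mu-\nu\|_{\mathcal B}.$$
Thus $\gamma_{\mathcal B}(t)\ge ct$ and $s_{\mathcal B}(t)\ge ct^{1+m/2}$. Taking $t=\kappa\varepsilon$ completes the proof of Corollary 4.

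### 3.6 Example: two fast substitutes for the EMD

*Wavelet EMD* [17]. Fix a compactly supported Lipschitz orthonormal wavelet basis, including the scaling functions at level $j=0$. Constants in this example also depend on the basis. Let $\|z\|_{\mathcal B}$ be the $\ell_1$-norm of the coefficients of $z$, with weight $2^{-j(1+m/2)}$ at level $j$. This is the untruncated form of the norm used in [12].

The relevant coefficients of a 1-Lipschitz function vanishing at $0$ are $O(2^{-j(1+m/2)})$, so $\gamma_{\mathcal B}(t)\ge ct$. Bounded overlap of the supports gives
$$\omega_{\mathcal B}(s)\le C\sum_{j\ge0}\min(2^{-j},s)\le Cs\log(1/s)$$
for small $s$. Therefore $n_{\mathcal B}(\varepsilon)\le C\varepsilon^{-d}\log^{d+1}(1/\varepsilon)$.

*Sliced EMD.* This norm averages the EMD of the one-dimensional projections, so $\omega_{\mathcal B}(s)\asymp s$. We use an oscillating example (compare [6]). Let $F=t\,b(x)\sin(x_1/t)$, where $b\ge0$ is a small fixed smooth bump in $Q$. Then $z=\partial_1F\,dx$ is a difference of probability measures. Testing against $t\cos(x_1/t)$ gives $\|z\|_W\ge ct$.

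Consider a direction at angle $\vartheta$ to the first axis. The distribution function of the projection of $z$ is $\cos\vartheta$ times the hyperplane integral of $F$. Integrating by parts along the hyperplane bounds it by $Ct\min\{1,(t/\sin\vartheta)^m\}$. The average over directions is at most $Ct^m$. Approximating by shapes, we get $s_{\mathcal B}(\varepsilon)\le C\varepsilon^m$, and so $n_{\mathcal B}(\varepsilon)\ge c\varepsilon^{-dm}\log(1/\varepsilon)$.

## 4 Proof of Theorem 2

The upper bound is short. For the lower bound we construct a motion with two features. Two distant latent regions look alike in the given norm, which forces a small bandwidth. Many narrow spikes then tear the graph at that bandwidth. A cloud of light atoms keeps the motion in $\mathfrak F(\varepsilon)$.

### 4.1 Step 1: prove the upper bound

Assume $s_{\mathcal B}(\kappa\varepsilon)>0$. Put $s=s_{\mathcal B}(\kappa\varepsilon)/2$ and $\sigma=\omega_{\mathcal B}(s)<\gamma_{\mathcal B}(\kappa\varepsilon)$. If $\rho(p,q)\le s$, each atom moves by at most $s$, so $\|\mu_p-\mu_q\|_{\mathcal B}\le\sigma$. If $\rho(p,q)\ge\varepsilon$, then (1) gives $\|\mu_p-\mu_q\|_{\mathcal B}>\sigma$. Apply Lemma 1.

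### 4.2 Step 2: find an empty shell

**Lemma 8.** *Let $B(q_l,2r)$, $1\le l\le L$, be disjoint balls with $r<\frac14$. Put $v=\operatorname{vol}B(q_l,r)$ and $n=\lfloor2^{-d-2}v^{-1}\log L\rfloor$. With probability tending to one as $L\to\infty$, uniformly in $r$, there is an $l$ such that $B(q_l,r)$ contains a sample and the shell $B(q_l,2r)\setminus B(q_l,r)$ contains none.*

*Proof.* Each shell has volume $v'=(2^d-1)v\le1/L$. The number $Z$ of empty shells has $\mathbb EZ\ge Le^{-2nv'}\ge\sqrt L$. Since $1-2v'\le(1-v')^2$, we have $\operatorname{Var}Z\le\mathbb EZ$. The number $Y$ of empty balls $B(q_l,2r)$ has $\mathbb EY\le(1-v)^n\,\mathbb EZ=o(\mathbb EZ)$. By Chebyshev's and Markov's inequalities, $Y<\frac12\mathbb EZ<Z$ with probability tending to one. ∎

Take $r=\varepsilon$ and $L\asymp\varepsilon^{-d}$. No edge satisfying (F1) crosses an empty shell, and with probability tending to one the sample is not contained in a ball of radius $2\varepsilon$. So for some $n\asymp\varepsilon^{-d}\log(1/\varepsilon)$, with probability tending to one, no graph at all is faithful. Step 3 shows that $\mathfrak F(\varepsilon)$ is nonempty. Hence every metric has sample complexity at least $c\varepsilon^{-d}\log(1/\varepsilon)$.

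### 4.3 Step 3: encode the latent point in a cloud

This construction is reused in Section 5. Set
$$J=4\lceil\sqrt d/\varepsilon\rceil,\qquad\Lambda=(J^{-1}\mathbb Z/\mathbb Z)^d,\qquad\tau=\frac1{20d},\qquad\beta=4^{-d},\qquad h=c_0\varepsilon,$$
where $c_0=c_0(d,m)$ is small.

For $j\in J^{-1}\mathbb Z/\mathbb Z$, let $\psi_j$ equal $1$ within distance $(1-\tau)/(2J)$ of $j$, vanish beyond distance $(1+\tau)/(2J)$, and be linear in between. The products $\psi_\alpha(p)=\prod_i\psi_{\alpha^{(i)}}(p^{(i)})$, $\alpha\in\Lambda$, form a $C/\varepsilon$-Lipschitz partition of unity. At most $2^d$ of them are nonzero at any point, and each support has diameter at most $\varepsilon/2$. Call $\{\psi_\alpha=1\}$ the *core* of $\alpha$. It contains $B(\alpha,3h)$, and the cores have total volume at least $1-d\tau$.

A *site* is a point of $(10h\mathbb Z)^m\cap[\frac14,\frac34]^m$. Choose sites $y_1,\dots,y_K$ with $K\ge1/\varepsilon$. Fix a unit vector $u\in\mathbb R^m$ and put
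$$e_k=\delta_{y_k+hu}-\delta_{y_k},\qquad\chi_*=\frac1{2K}\sum_k(\delta_{y_k+hu}+\delta_{y_k}).$$

Given vectors $a_\alpha\in[-1,1]^K$, $\alpha\in\Lambda$, define the *cloud* $\chi_p$ as follows. For each $k$ and each $t\in[-1,1]$, place mass $dt/(2K)$ at
$$y_k+hu\sum_\alpha\psi_\alpha(p)\,\mathbf 1\{t<a_{\alpha,k}\}.$$
There are finitely many distinct trajectories. Each is 1-Lipschitz for small $c_0$, and each stays on a segment of length $h$. On the core of $\alpha$,
$$\chi_p=\chi_*+\frac1{2K}\sum_ka_{\alpha,k}\,e_k.\tag{3}$$
Write $a(p)=\sum_\alpha\psi_\alpha(p)a_\alpha$.

**Lemma 9.** *Suppose that a motion consists of the cloud with weight at least $\frac14$, at most $2d$ single atoms, and a remainder of mass at most $\beta/100$. If $|a(p)-a(q)|^2\ge\beta K$, then $\|\mu_p-\mu_q\|_W\ge\beta h/50$.*

*Proof.* The tents $g_k(x)=(h-|x-y_k-hu|)_+$ have disjoint supports, and $g_k(y_k+tu)=t$ for $0\le t\le h$. Hence
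$$\int g_k\,d(\chi_p-\chi_q)=\frac h{2K}\big(a_k(p)-a_k(q)\big).$$
Let $f=\frac12\sum_k(a_k(p)-a_k(q))g_k$, omitting the at most $4d$ indices whose tent contains one of the single atoms at $p$ or at $q$. Then $f$ is 1-Lipschitz, $|f|\le h$, and
$$\int f\,d(\mu_p-\mu_q)\ge\frac h4\Big(\frac\beta4-\frac{4d}K\Big)-\frac{2\beta h}{100}\ge\frac{\beta h}{50}.\qquad∎$$

We take $\kappa_0\le\beta c_0/50$, so that this bound implies the inequality in (1).

By Hoeffding's inequality, independent random sign vectors $v_\alpha\in\{\pm1\}^K$ satisfy
$$|\langle v_\alpha,v_{\alpha'}\rangle|\le2^{-d-2}K\qquad\text{for all }\alpha\ne\alpha'\tag{4}$$
with probability tending to one. Fix such vectors. If $a,a'$ are convex combinations of two disjoint families of at most $2^d$ of them, then
$$|a-a'|^2\ge2\cdot2^{-d}K-4\cdot2^{-d-2}K\ge\beta K.\tag{5}$$
When $\rho(p,q)\ge\varepsilon$, no $\psi_\alpha$ is nonzero at both points. So the cloud with $a_\alpha=v_\alpha$ lies in $\mathfrak F(\varepsilon)$.

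### 4.4 Step 4: build a motion adapted to the norm

If $s_{\mathcal B}(\varepsilon)\ge h$, the lower bound follows from Step 2. If the norm is zero, then $n_{\mathcal B}=\infty$. Otherwise fix $s\in(s_{\mathcal B}(\varepsilon),h]$ and put $\omega=\omega_{\mathcal B}(s)$. Then $\omega>0$ by subadditivity, and $\omega\ge\gamma_{\mathcal B}(\varepsilon)$. Choose shapes $\nu_0,\nu_1$ with
$$\|\nu_0-\nu_1\|_W\ge\varepsilon,\qquad\|\nu_0-\nu_1\|_{\mathcal B}<2\omega.$$

Choose $x^\pm$ with $|x^+-x^-|\le s$ and $\|\delta_{x^+}-\delta_{x^-}\|_{\mathcal B}=\omega$. By Hahn–Banach, there is a linear functional $\ell$ with $|\ell|\le\|\cdot\|_{\mathcal B}$ and $\ell(\delta_{x^+}-\delta_{x^-})=\omega$. It is integration against the continuous function $\Phi(x)=\ell(\delta_x-\delta_0)$.

Let $y^\pm$ maximize $\Phi(y^+)-\Phi(y^-)$ subject to $|y^+-y^-|\le h$, and call the maximum $H$. By maximality, $\Phi\le\Phi(y^+)$ on the segment $[y^-,y^+]$.

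Let $\alpha_0=0$ and $\alpha_1=(\frac12,0,\dots,0)$. Choose $L\asymp\varepsilon^{-d}$ points $q_l\in\Lambda$ whose first coordinates are within $\frac1{16}$ of $0$, and which are at least $4\varepsilon$ from each other and from $\alpha_0$. Put $r(p)=\min_l\rho(p,q_l)$ and $w=\beta/100$. The motion has four parts. The first three each have weight $(1-w)/3\ge\frac14$, and the last has weight $w$.

1. The cloud with $a_\alpha=v_\alpha$, except that $a_{\alpha_1}=v_{\alpha_0}$.
2. A *spike* atom, at $x^+$ when $r(p)\le s$, at $x^-$ when $r(p)\ge2s$, and affine in $r(p)$ in between.
3. A *shield* atom, at $y^+$ when $r(p)\le h$, at $y^-$ when $r(p)\ge2h$, and affine in $r(p)$ in between.
4. A remainder $\lambda_p$, defined as follows. Couple $\nu_0$ with $\nu_1$, and let $\nu_t$, $0\le t\le1$, move the coupled atoms along straight lines. Let $t(p)\in[0,1]$ be 4-Lipschitz, equal to $0$ when $p^{(1)}$ is within $\frac18$ of $0$, and equal to $1$ when $p^{(1)}$ is within $\frac18$ of $\frac12$. Set
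$$\lambda_p=\frac1{4m}\sum_{j=0}^{4m-1}\nu_{(j+t(p))/(4m)}.$$

All trajectories are 1-Lipschitz. If $t(p)=0$ and $t(q)=1$, the sum telescopes to give $\lambda_p-\lambda_q=(\nu_0-\nu_1)/(4m)$.

We check (1). Let $\rho(p,q)\ge\varepsilon$. Inequality (5) and Lemma 9 apply unless $\psi_{\alpha_0}$ is nonzero at one of the two points and $\psi_{\alpha_1}$ at the other. In that case, the atoms of the first three parts move by at most $h$, so
$$\|\mu_p-\mu_q\|_W\ge\frac{w\varepsilon}{4m}-h\ge h,$$
provided $c_0\le w/(8m)$. Thus the motion lies in $\mathfrak F(\varepsilon)$.

### 4.5 Step 5: show that no bandwidth works

Apply Lemma 8 to the points $q_l$ with radius $s$, so that $n\asymp s^{-d}\log(1/\varepsilon)$. With probability tending to one, its conclusion holds for some $l$, and the cores of $\alpha_0$ and $\alpha_1$ both contain samples. Suppose that $G_\sigma$ satisfies (F1).

Samples in these two cores have shapes differing by exactly $w(\nu_0-\nu_1)/(4m)$. They cannot be adjacent, so $\sigma<\omega/4$.

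Now suppose that an edge joins a sample $p\in B(q_l,s)$ to a sample $q$ outside this ball. The shell is empty and (F1) holds, so $2s\le\rho(q,q_l)<2\varepsilon$. Hence $r(q)=\rho(q,q_l)$ and $\lambda_p=\lambda_q$. The spike contributes at least $\omega/4$ to $\ell(\mu_p-\mu_q)$. For the other two parts there are two cases.

- If $q$ is in the core of $q_l$, the cloud contributes zero and the shield contributes a nonnegative amount.
- Otherwise the shield contributes $H(1-w)/3$. The cloud contributes at least $-H(1-w)/3$, because its atoms move by at most $h$.

In both cases $\|\mu_p-\mu_q\|_{\mathcal B}\ge\omega/4>\sigma$, a contradiction. So no edge leaves $B(q_l,s)$, and (F2) fails.

It follows that $n_{\mathcal B}(\varepsilon)\ge cs^{-d}\log(1/\varepsilon)$. Letting $s\downarrow s_{\mathcal B}(\varepsilon)$ completes the proof of Theorem 2. ∎

## 5 Proofs of Theorems 6 and 7

### 5.1 Hiding a half-turn

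Write $p^*=p+(\frac12,0,\dots,0)$. Each sample is specified by a representative $\bar p_i$ of the pair $\{p_i,p_i^*\}$ and an independent uniform sign $\xi_i$, with $f_0(p_i)=\xi_if_0(\bar p_i)$.

**Lemma 10.** *Let $S\subseteq\{1,\dots,n\}$ be random, with $\mathbb E|S|\le0.15\,n$. Suppose that the signs $(\xi_i)_{i\notin S}$ are independent and uniform conditionally on all the $\bar p_i$, the set $S$, the signs in $S$, and the input of a procedure. Then the procedure fails.*

*Proof.* Condition also on the randomness of the procedure, so that $V$ is fixed. Let $f_S$ be the vector $f_0$ with its entries outside $S$ set to zero. The conditional mean of $|P_Vf_0|^2$ is
$$|P_Vf_S|^2+\sum_{i\notin S}f_0(\bar p_i)^2(P_V)_{ii}\le|S|+\dim V.$$
Hence $\mathbb E\|f_0-P_Vf_0\|_n^2\ge0.5-0.15-0.1=\frac14$. ∎

*Proof of Theorem 6, item 1.* Start from the cloud with $a_\alpha=v_\alpha$. For each pair $\{\alpha,\alpha^*\}$, toss an independent fair coin to decide whether to exchange its two vectors. Every resulting motion lies in $\mathfrak F(\varepsilon)$.

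Declare $i\notin S$ if $p_i$ lies in the core of some $\alpha$ and no other sample lies in the support of $\psi_\alpha$ or $\psi_{\alpha^*}$. The set $S$ depends only on the $\bar p_i$, and $\mathbb E|S|/n\le d\tau+Cn\varepsilon^d\le0.15$.

For $i\notin S$, flipping $\xi_i$ together with the coin of its pair preserves the joint law and changes no observed shape. So Lemma 10 applies. The procedure fails on average over the coins, and hence for some outcome. ∎

### 5.2 Proof of Theorem 6, item 2

We put the cloud in directions where the norm is small. We then add a few heavy atoms that move where it is large.

**Step 1: split the singular values.** Use $K\asymp\varepsilon^{-m}$ sites, with $K$ divisible by 4. Let $\|z\|_{\mathcal B}=|Az|$, and define $Ta=\sum_ka_kAe_k$ for $a\in\mathbb R^K$. Let $t\ge0$ be the $(K/2)$-th largest singular value of $T$. Two facts follow.

- **(a)** There is a subspace $E\subseteq\mathbb R^K$ of dimension $K/2$ on which $|Ta|\le t|a|$.
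- **(b)** For every subspace $U$ of the target with $\dim U\le K/4$, some $k$ has $\operatorname{dist}(Ae_k,U)\ge t/2$.

For (b), the Eckart–Young theorem gives $\sum_k\operatorname{dist}(Ae_k,U)^2=\|T-P_UT\|_{\rm HS}^2\ge Kt^2/4$.

**Step 2: choose the cloud.** An extreme point of the intersection of $[-1,1]^K$ with a subspace of dimension at least $K/4$ has at least $K/4$ coordinates equal to $\pm1$. Since $m\ge2$, we have $dJ\le K/4$. We may therefore choose, one after another, mutually orthogonal vectors
$$b_{i,j}\in E\cap[-1,1]^K,\qquad|b_{i,j}|^2\ge K/4,\qquad1\le i\le d,\quad j\in J^{-1}\mathbb Z/\mathbb Z.$$
Put $a_\alpha=\frac1d\sum_ib_{i,\alpha^{(i)}}$, so that $a(p)=\frac1d\sum_{i,j}\psi_j(p^{(i)})b_{i,j}$.

If $\rho(p,q)\ge\varepsilon$, then $p$ and $q$ differ by at least $4/J$ in some coordinate. In that coordinate they use disjoint sets of at most two vectors. Hence $|a(p)-a(q)|^2\ge K/(4d^2)\ge\beta K$. On every core, (3) and (a) give
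$$\|\chi_p-\chi_*\|_{\mathcal B}\le\frac t{2\sqrt K}.\tag{6}$$

**Step 3: choose separated states.** Let $R=\lfloor\eta\sqrt K/(16d)\rfloor$. We choose $R$ *stations* for each of $2d$ atoms, by induction on the atom $j$.

Let $U_j$ be spanned by the vectors $A(\delta_x-\delta_{x'})$, where $x,x'$ are stations of the same earlier atom. Then $\dim U_j\le2dR\le K/4$. By (b), there are an index $k$ and a vector $u_j\perp U_j$ with $|u_j|\le1$ and $\langle u_j,Ae_k\rangle\ge t/2$. For $1\le r\le R$, let $x_{j,r}$ be the first point $x$ on the segment from $y_k$ to $y_k+hu$ with
$$\langle u_j,A(\delta_x-\delta_{y_k})\rangle=\frac{rt}{2R}.$$
These points exist by continuity and occur in order along the segment.

For a *state* $\mathbf r\in\{1,\dots,R\}^{2d}$, put
$$Y_{\mathbf r}=\frac12\chi_*+\frac1{4d}\sum_j\delta_{x_{j,r_j}}.$$
If $\mathbf r\ne\mathbf r'$, pair with $u_j$ for the last index $j$ at which they differ. This gives
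$$\|Y_{\mathbf r}-Y_{\mathbf r'}\|_{\mathcal B}\ge\Delta:=\frac t{8dR}.\tag{7}$$

**Step 4: visit many states.** Let $R'=\min\{R,\lfloor\tau/(8h)\rfloor\}$. Since $m\ge2$, we have $R'\ge c/\varepsilon$.

The coordinate $p^{(i)}$ drives atoms $2i-1$ and $2i$. The first sweeps back and forth through its $R$ stations, $R'$ times in all. The second advances one station between sweeps. The total distance travelled is at most $(R'+1)h\le\tau/4$. As $p^{(i)}$ runs over $[0,\frac14]$, the pair follows this route at unit speed, resting for equal times at its $RR'$ positions. It retraces the route on $[\frac14,\frac12]$ and repeats with period $\frac12$.

Give each of these atoms mass $1/(4d)$, and give the cloud weight $\frac12$. By Step 2 and Lemma 9, this motion lies in $\mathfrak F(\varepsilon)$.

Call a sample *resting* if it lies in a core and all $2d$ atoms are at rest, and *moving* otherwise. This status, and the state of a resting sample, depend only on $\bar p_i$. A sample is moving with probability at most $2d\tau=0.1$. It rests in any given state with probability at most $(RR')^{-d}\le C\varepsilon^{d(1+m/2)}$.

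**Step 5: define the report.** Let $\tilde\mu_i=Y_{\mathbf r}$ if sample $i$ rests in state $\mathbf r$, and $\tilde\mu_i=\mu_{p_i}$ if it is moving. By (6), $\|\mu_{p_i}-\tilde\mu_i\|_{\mathcal B}\le t/(4\sqrt K)$.

Let $S$ consist of the moving samples and of those $i$ with $\|\tilde\mu_i-\tilde\mu_j\|_{\mathcal B}<\Delta/2$ for some $j\ne i$. By (7), at most one state is this close to a given $\tilde\mu_j$, and none is if $t=0$. Hence
$$\mathbb E|S|/n\le0.1+Cn\varepsilon^{d(1+m/2)}\le0.15.$$

Report the true distance when $i,j\in S$, and $D_{ij}=\|\tilde\mu_i-\tilde\mu_j\|_{\mathcal B}$ otherwise. In the second case, for $i\ne j$, the error is at most
$$\frac t{2\sqrt K}\le\frac\eta2\cdot\frac\Delta2\le\frac\eta2D_{ij}.$$
The true distance is then at least $D_{ij}/2$, so the report is $\eta$-accurate.

The set $S$ is determined by the $\bar p_i$ and the signs of the moving samples. The report is determined by the $\bar p_i$ and the signs in $S$. Lemma 10 finishes the proof. ∎

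### 5.3 Proof of Theorem 7

**Lower bound.** We need one motion that defeats all Euclidean norms at once. Index a $d'$-dimensional block of sites by $k\in\{0,\dots,J/4\}^{d'}$. It fits when $c_0$ is small. Then $K\asymp\varepsilon^{-d'}$ and $K\le|\Lambda|$.

A random $|\Lambda|\times K$ sign matrix has operator norm at most $C(\sqrt{|\Lambda|}+\sqrt K)$ with probability tending to one [19, Theorem 4.4.5]. So we may choose sign vectors that satisfy both (4) and
$$\sum_\alpha v_\alpha v_\alpha^\top\preceq C|\Lambda|\,I.\tag{8}$$

Define $k(\alpha)=\big(J\operatorname{dist}(\alpha^{(i)},\tfrac12\mathbb Z)\big)_{i\le d'}$. This map is onto the index set, and $k(\alpha^*)=k(\alpha)$. Let $b:\mathcal M\to[0,1]$ be $1/h$-Lipschitz, equal to $1$ within distance $h$ of $\Lambda$, and equal to $0$ at distance $2h$ or more. Using the cloud with $a_\alpha=v_\alpha$, set
$$x(p)=\sum_\alpha\psi_\alpha(p)\,y_{k(\alpha)}+h\,b(p)\,u,\qquad\mu_p=\tfrac12\chi_p+\tfrac12\delta_{x(p)}.$$
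Neighboring grid points have sites within $Ch$ of each other, so the sum is 1-Lipschitz for small $c_0$. It is constant on each core, and the second term varies only inside the cores. Thus $x$ is 1-Lipschitz. By (5) and Lemma 9, the motion lies in $\mathfrak F(\varepsilon)$.

Take $n=\lfloor c_1\varepsilon^{-d-d'/2}\rfloor$. By Chernoff bounds, with probability tending to one:

- every ball $B(\alpha,h)$ contains a sample $p_\alpha$;
- every shell $B(\alpha,3h)\setminus B(\alpha,2h)$ contains a sample $q_\alpha$;
- every ball of radius $2\varepsilon$ contains at most $Cn\varepsilon^d$ samples.

On this event, suppose that some Euclidean norm and some $\sigma$ give a faithful graph. Let $e=\max_k\|e_k\|_{\mathcal B}$. Since $\mu_{p_\alpha}-\mu_{q_\alpha}=\frac12e_{k(\alpha)}$, condition (F3) and the triangle inequality give
$$e\le Cn\varepsilon^d\sigma.\tag{9}$$

Define $T$ as in Section 5.2. By (3), $\|\mu_{q_\alpha}-\mu_{q_{\alpha^*}}\|_{\mathcal B}=|T(v_\alpha-v_{\alpha^*})|/(4K)$. By (8),
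$$\frac1{|\Lambda|}\sum_\alpha|T(v_\alpha-v_{\alpha^*})|^2\le C\|T\|_{\rm HS}^2\le CKe^2.$$
Condition (F1) forbids all the edges $q_\alpha q_{\alpha^*}$, so $\sigma<Ce/\sqrt K$. In particular $e>0$. Together with (9), this gives $n\varepsilon^d\ge c\sqrt K$, which is false for small $c_1$.

**Upper bound.** For $d\ge m$, use Corollary 4. For $d<m$ we need the following fact, proved in Appendix B.

**Lemma 11.** *Take a motion in $\mathfrak F(\varepsilon)$ and let $r=c\varepsilon/\log^2(1/\varepsilon)$. There is a family of at most $Cr^{-d}$ linear functionals with $|\ell|\le\|\cdot\|_W$ such that, whenever $\rho(p,q)\ge\varepsilon$, one of them has $|\ell(\mu_p-\mu_q)|\ge2r$.*

Put $\|z\|_{\mathcal B}^2=\sum_\ell\ell(z)^2$. Then $\|\mu_p-\mu_q\|_{\mathcal B}\le Cr^{-d/2}\rho(p,q)$. Lemma 1 applies with $\sigma=r$ and $s=cr^{1+d/2}$, and gives
$$n_{\rm learn}(\varepsilon)\le Cr^{-d(1+d/2)}\log(1/\varepsilon).\qquad∎$$

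*Remark 2.* The last argument uses only that $p\mapsto\mu_p$ is 1-Lipschitz and satisfies (1) in *some* norm. So for curves, no norm has a larger advantage over learned Euclidean norms, in the exponent, than the EMD.

## 6 Application: a rigid rotor

The motions above are flexible and only Lipschitz. We now show that the exponent $5/2$ also occurs for a uniformly rotating rigid body, with $d=1$ and $m=3$. A *radial filter* is a norm of the form
$$\|z\|_{\mathcal B}^2=\int|\hat z(\zeta)|^2\,w(|\zeta|)\,d\zeta,\qquad w\ge0.$$
Examples are the $L^2$ distance after Gaussian blur of any width, band-pass filters, and the norm (2).

**Theorem 12.** *Fix $\eta\in(0,1)$. There is a shape whose rotation about a fixed axis, by the angle $2\pi p$, is a motion in $\mathfrak F(\varepsilon)$ with the following property. For every radial filter and every*
$$n\le c\,\varepsilon^{-5/2}/\log(1/\varepsilon),$$
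*some $\eta$-accurate report makes every procedure that sees only this report fail.*

By Theorem 5, Laplacian eigenmaps with the EMD succeeds on this rotor with $C\varepsilon^{-1}\log(1/\varepsilon)$ samples.

*Proof.* **Step 1: build the body.** Put the origin at the center of $Q$ and rotate about the vertical axis. Recall that $J=4\lceil1/\varepsilon\rceil$.

For $J<k\le2J$ and $1\le l\le J$, take a *ring* of $k$ equal and equally spaced atoms on the horizontal circle of radius $k/(20J)$ and height $l/(20J)$. Give each ring mass $J^{-2}$ and an independent uniform phase. Call the resulting shape $\nu$. Let $\Theta$ be a dumbbell, with two atoms of mass $\frac12$ at opposite points of the circle of radius $\frac17$ and height $0$.

The motion is $\mu_p=\frac12\nu_p+\frac12\Theta_p$, where subscripts denote rotation. All speeds are at most $2\pi/7<1$.

**Step 2: verify (1).** Let $t=\rho(p,q)\ge\varepsilon$. Summing a geometric series gives
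$$\Big|\frac1J\sum_k\cos2\pi kt\Big|\le\frac1{2Jt}\le\frac12.$$
Since $1-\cos2\pi x\le2\pi\operatorname{dist}(x,\mathbb Z)$, the average of $\operatorname{dist}(kt,\mathbb Z)$ over $k$ is at least $1/(4\pi)$. Each atom of $\mu_p$ on a ring of order $k$ is at distance at least $\operatorname{dist}(kt,\mathbb Z)/(10J)$ from $\operatorname{supp}\mu_q$. Testing against $\min\{\varepsilon,\operatorname{dist}(\cdot,\operatorname{supp}\mu_q)\}$ proves (1), for all phases, if $\kappa_0$ is small.

**Step 3: bound the rings at every frequency.** For $R>0$, let $\|z\|_R^2$ be the mean of $|\hat z|^2$ on the sphere of radius $R$. Then
$$\|z\|_R^2=\iint\frac{\sin R|x-y|}{R|x-y|}\,dz(x)\,dz(y).\tag{10}$$
Let $\bar\nu$ be the average of $\nu$ over rotations about the axis, and put $\Gamma(R)=\min(1,R)\min(1,R/J)$. We claim that the phases can be chosen so that
$$\|\nu-\bar\nu\|_R\le CJ^{-3/2}(\log J)\,\Gamma(R)\qquad\text{for all }R>0.\tag{11}$$

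Write $\nu-\bar\nu=J^{-2}\sum z_{k,l}$, where $z_{k,l}$ is a ring of unit mass minus the uniform measure on its circle. There are three ranges.

*Case $R\le J$.* The measure $z_{k,l}$ annihilates polynomials of degree less than $k$. Taylor expansion about the center of the ring gives
$$\|z_{k,l}\|_R\le\frac{2(R/10)^k}{k!}\le2\Big(\frac R{3J}\Big)^J\le2\cdot3^{-J}\,\Gamma(R).$$

*Case $J\le R\le J^4$.* Atoms that are $j\le k/2$ steps apart on a ring are at distance at least $cj/J$. By (10), a ring of unit mass has squared norm at most $1/k+C(\log J)/R$. Averaging over rotations does not increase the norm, so $\|z_{k,l}\|_R^2\le C(\log J)/J$.

The $J^2$ terms are independent with mean zero, so $\mathbb E\|\nu-\bar\nu\|_R^2\le CJ^{-3}\log J$. Changing one phase changes $\|\nu-\bar\nu\|_R$ by at most $CJ^{-5/2}\sqrt{\log J}$. By the bounded differences inequality, (11) fails at a given $R$ with probability at most $J^{-10}$ when its constant is large. The function $R\mapsto\|\nu-\bar\nu\|_R$ is $C$-Lipschitz. A union bound over a grid of mesh $J^{-2}$ therefore covers the whole range.

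*Case $R\ge J^4$.* The atoms of $\nu$ have mass at most $J^{-3}$ and are $c/J$-separated. By (10), $\|\nu\|_R^2\le J^{-3}+CJ/R\le CJ^{-3}$. The same bound holds for $\bar\nu$.

This proves (11).

**Step 4: compare with the dumbbell.** Now let $t=\operatorname{dist}(p-q,\frac12\mathbb Z)$. Choose ends $x,y$ of $\Theta_p,\Theta_q$ at angle $2\pi t\le\pi/2$. Then $|x+y|\ge c$ and $|x-y|\ge ct$, and
$$\hat\Theta_p(\zeta)-\hat\Theta_q(\zeta)=-2\sin\frac{\zeta\cdot(x+y)}2\,\sin\frac{\zeta\cdot(x-y)}2.$$
For $\zeta$ uniform on the sphere of radius $R$, the variable $\zeta\cdot v$ is uniform on $[-R|v|,R|v|]$. Hence $|\sin(\zeta\cdot v)|\ge c\min(1,R|v|)$ with probability at least $\frac34$. Applying this to both factors,
$$\|\Theta_p-\Theta_q\|_R\ge c\min(1,R)\min(1,Rt)\ge c\,\Gamma(R)\min(1,Jt).$$

Let $t_0=C\eta^{-1}J^{-5/2}\log J$, which is at most $1/J$ for small $\varepsilon$. If $t\ge t_0$, then (11) gives $\|\nu_p-\nu_q\|_R\le\frac\eta2\|\Theta_p-\Theta_q\|_R$ for every $R$. Squaring and integrating over $R$ gives the same inequality for every radial filter.

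**Step 5: define the report.** Let $S$ consist of the samples that are within $t_0$ of another sample modulo $\frac12$. This set depends only on the $\bar p_i$, and $\mathbb E|S|/n\le4nt_0\le0.15$.

Report the true distance when $i,j\in S$, and $\frac12\|\Theta_{p_i}-\Theta_{p_j}\|_{\mathcal B}$ otherwise. By Step 4 the error is at most $\frac\eta2D_{ij}$, so the report is $\eta$-accurate. Since $\Theta_{p^*}=\Theta_p$, Lemma 10 applies. ∎

## 7 Conclusion

For shapes whose atoms move at bounded speed, the sample complexity of a norm is governed by its critical scale. The Earthmover's norm is optimal, and up to equivalence it is the only optimal norm. Its wavelet version loses at most logarithmic factors. Euclidean norms lose a polynomial factor, because many small independent displacements cancel in a Hilbert space while one coherent displacement does not. Neither filtering nor linear metric learning removes this loss.

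Several questions remain open.

- **Learned norms for $d\ge2$.** The bounds in Theorem 7 give a polynomial gap in every dimension, but their exponents match only for curves.
- **Noise.** How much of the advantage survives additive noise in the density maps?
- **Other graphs.** Theorem 2 concerns a single bandwidth, and Theorem 6 allows errors in the distances. What is the analogue of the critical scale for Gaussian or nearest-neighbor graphs built from exact distances?
- **Real molecules.** The rotor of Section 6 has a coarse symmetry that is broken only by fine detail. How large is the gap for pseudo-symmetric proteins?

## Appendix A: Proof of Theorem 5

The graph contains every pair with $\rho(p_i,p_j)\le\kappa\varepsilon/8$. By (1), it contains no pair with $\rho(p_i,p_j)\ge\varepsilon$.

Put $r=\kappa\varepsilon/100$. Take a maximal $r$-separated set $\{q_a\}\subset\mathcal M$, with Voronoi cells $V_a$. Each cell has volume $\asymp\varepsilon^d$. By Chernoff bounds, with probability at least $1-\varepsilon$ each cell contains $\asymp n\varepsilon^d$ samples. We work on this event.

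Write $a\approx b$ if $\rho(q_a,q_b)\le4r$. Each $a$ has at most $C$ such indices $b$, and any two samples in $V_a\cup V_b$ are adjacent. Define
$$\mathcal E(u)=n^{-2}\varepsilon^{-d-2}\sum_{\text{edges }ij}(u_i-u_j)^2.$$
Let $\bar u_a$ be the mean of $u$ over the samples in $V_a$. Jensen's inequality gives
$$\sum_{a\approx b}(\bar u_a-\bar u_b)^2\le C\varepsilon^{2-d}\mathcal E(u),\qquad\frac1n\sum_a\sum_{p_i\in V_a}(u_i-\bar u_a)^2\le C\varepsilon^2\mathcal E(u).$$

Take a $C/\varepsilon$-Lipschitz partition of unity $\{\pi_a\}$, with $\pi_a$ supported in $B(q_a,2r)$, and set $Iu=\sum_a\bar u_a\pi_a$. On $V_a$ we have $Iu-\bar u_a=\sum_{b\approx a}(\bar u_b-\bar u_a)\pi_b$. Consequently
$$\int_{\mathcal M}|\nabla Iu|^2\le C\mathcal E(u),\qquad\|u\|_n^2\le C\int_{\mathcal M}|Iu|^2+C\varepsilon^2\mathcal E(u).$$

Suppose that $Iu$ is orthogonal to the first $k$ Laplace–Beltrami eigenfunctions of $\mathcal M$. By Weyl's law, $\int|Iu|^2\le Ck^{-2/d}\int|\nabla Iu|^2$. Thus $\|u\|_n^2\le C(k^{-2/d}+\varepsilon^2)\mathcal E(u)$ on a subspace of codimension at most $k$. By the Courant–Fischer theorem, the same inequality holds on the orthogonal complement of the first $k$ graph eigenvectors. Hence
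$$\|f-P_kf\|_n^2\le C(k^{-2/d}+\varepsilon^2)\,\mathcal E(f-P_kf)\le C(k^{-2/d}+\varepsilon^2)\,\mathcal E(f).$$
Finally, there are at most $Cn^2\varepsilon^d$ edges, each of latent length less than $\varepsilon$. So $\mathcal E(f)\le C\operatorname{Lip}(f)^2$. ∎

## Appendix B: Proof of Lemma 11

One functional for each pair of points in a net would be too many. The next lemma reduces the count from quadratic to linear.

**Lemma 13.** *Let $X$ be a set of $N\ge2$ points in a normed space, let $R>0$, and put $L=\lceil\log_2N\rceil^2$. There are at most $2N$ linear functionals of norm at most one such that any $x,y\in X$ with $\|x-y\|\ge R$ satisfy $|\ell(x-y)|\ge R/(4L)$ for one of them.*

*Proof.* Put $\theta=N^{1/L}$. We show by induction that a nonempty $S\subseteq X$ needs at most $|S|\theta^{\log_2|S|}-1$ functionals. This suffices, since $\theta^{\log_2N}\le2$.

If $S$ has no pair at distance $R$ or more, no functional is needed. Otherwise choose $x,y\in S$ and $\ell$ of norm one with $\ell(y-x)\ge R$. The sets $\{z\in S:\ell(z-x)<R/2\}$ and $\{z\in S:\ell(y-z)<R/2\}$ are disjoint. By symmetry, assume that the first has at most $|S|/2$ elements. Define
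$$S_j=\{z\in S:\ \ell(z-x)\le jR/(4L)\},\qquad0\le j\le L.$$
Since $1\le|S_0|\le|S_L|\le|S|/2$, some $j<L$ has $|S_{j+1}|\le\theta|S_j|$.

The functional $\ell$ handles every pair with one point in $S_j$ and the other outside $S_{j+1}$. Every other pair lies in $S_{j+1}$ or in $S\setminus S_j$, which are nonempty proper subsets of $S$. By induction, the number of functionals needed, plus one, is at most
$$|S_{j+1}|\,\theta^{\log_2|S|-1}+(|S|-|S_j|)\,\theta^{\log_2|S|}\le|S|\,\theta^{\log_2|S|}.\qquad∎$$

To prove Lemma 11, take an $r$-net of $\mathcal M$ with at most $Cr^{-d}$ points. Apply Lemma 13, with $R=\kappa\varepsilon/2$, to the measures $\mu_p-\mu_0\in(\mathcal Z,\|\cdot\|_W)$ for $p$ in the net. For small $\varepsilon$ we have $N\le\varepsilon^{-2d}$. So the constant in $r=c\varepsilon/\log^2(1/\varepsilon)$ can be chosen to ensure $r\le\kappa\varepsilon/(32L)$.

Let $\rho(p,q)\ge\varepsilon$, and let $p',q'$ be nearest net points. Then $\|\mu_{p'}-\mu_{q'}\|_W\ge\kappa\varepsilon-2r\ge R$. Hence some functional has $|\ell(\mu_{p'}-\mu_{q'})|\ge\kappa\varepsilon/(8L)\ge4r$, and therefore $|\ell(\mu_p-\mu_q)|\ge2r$. ∎

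## References

1. N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity* 31 (2015).
2. M. Balasubramanian, E. L. Schwartz. The Isomap algorithm and topological stability. *Science* 295 (2002).
3. M. Belkin, P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15 (2003).
4. M. Bernstein, V. de Silva, J. C. Langford, J. B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report (2000).
5. D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4 (2014).
6. G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint (2025).
7. R. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21 (2006).
8. D. L. Donoho, C. Grimes. Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vis.* 23 (2005).
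9. N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20 (2020).
10. C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.
11. K. Hamm, C. Moosmüller, B. Schmitzer, M. Thorpe. Manifold learning in Wasserstein space. Preprint (2023).
12. J. Kileel, A. Moscovich, N. Zelesko, A. Singer. Manifold learning with arbitrary norms. arXiv:2012.14172.
13. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46 (1999).
14. C. Letrouit, Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.
15. A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37 (2007).
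16. M. Penrose. *Random Geometric Graphs*. Oxford University Press (2003).
17. S. Shirdhonkar, D. W. Jacobs. Approximate earth mover's distance in linear time. *CVPR* (2008).
18. T. Vayer, R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.* 24 (2023).
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).
20. M. B. Wakin, D. L. Donoho, H. Choi, R. G. Baraniuk. The multiscale structure of non-differentiable image manifolds. *Proc. SPIE Wavelets XI* (2005).
21. L. Xu, A. Singer. Manifold learning in metric spaces. arXiv:2503.16187.
22. N. Zelesko, A. Moscovich, J. Kileel, A. Singer. Earthmover-based manifold learning for analyzing molecular conformation spaces. arXiv:1911.06107.
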